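# Linearly Increasing Mini-Batch Sizes Are the Unique Optimum for Hogwild! over Distributed Local Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dijk et al. (2020) run Hogwild! over heterogeneous local data sets with sample sizes that grow from round to round. For strongly convex problems they come within a factor $8\cdot 36^2$ of the best convergence rate, and they ask how the growth should be balanced against the number of rounds. We determine this balance exactly for nodes that follow a common schedule and whose objectives have a Hessian at the optimum. With $n$ nodes, $K$ gradient computations and $T=\Theta(\sqrt K)$ rounds, the minimax squared error over all admissible schedules is
$$(1+o(1))\left(\frac{\sigma^2}{\mu^2K}+\frac{4(\kappa-1)\zeta^2}{\mu^2n^2T^2}\right).$$
Here $\mu$ is the strong convexity, $\kappa$ the condition number, $\sigma$ the noise and $\zeta$ the heterogeneity. Linearly increasing sample sizes attain this value, and every schedule that attains it has asymptotically linear sample sizes. The lower bound holds even if the schedule is chosen after all samples have been seen. To come within a factor $1+\varepsilon$ of the statistical limit, constant or decreasing sample sizes need $(\frac14+o(1))\ln(1/\varepsilon)$ times as many rounds. The same results hold for Local SGD, without the factor $n^2$.

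## 1 Introduction

Suppose that each of $n\ge2$ compute nodes draws data from its own distribution $\mathcal D_c$, and that together they want to solve
$$\min_w\Big\{F(w)=\frac1n\sum_{c=1}^nF_c(w)\Big\},\qquad F_c(w)=\mathbb E_{\xi\sim\mathcal D_c}[f(w;\xi)].$$
Van Dijk et al. (2020) adapt Hogwild! (Recht et al., 2011) to this setting. In round $i$ the nodes perform a total of $s_i$ local SGD steps, and a server adds their updates to a global model. With $s_i=\Theta(i/\ln i)$ they prove
$$\mathbb E\|w_K-w_*\|^2\le\frac{4\cdot36^2N}{\mu^2K}+O\Big(\frac1{K\ln K}\Big),\qquad N=2\,\mathbb E\|\nabla f(w_*;\xi)\|^2,\tag{1}$$
where $w_*$ minimizes $F$. Most of their experiments use $s_i=\Theta(i)$. They argue that slower growth should make the leading term take over sooner at the price of more rounds, and they leave the right balance open (their Section C.2.3).

Bounds that ignore constants do not single out a growth law. For Local SGD, every power law $s_i\propto i^p$ with $p>0$ gives error $O(1/K)$ in $O(\sqrt K)$ rounds (Qin et al., 2022). We therefore compute the exact constant.

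Our main observation is the following. Let $W(x)$ be the share of the output that is due to the first $xT$ rounds. Sampling noise is smallest when the share of each round is proportional to its sample size. The worst-case bias caused by heterogeneity is proportional to
$$\frac1T\int_0^1\Big(\frac{d}{dx}\sqrt{W(x)}\Big)^2dx,\qquad W(0)=0,\quad W(1)=1,$$
whose only minimizer is $W(x)=x^2$. So both errors can be minimized at once, and this happens only when the sample sizes grow linearly.

**Contributions.**

**[I]** We bound the error of linearly increasing sample sizes with an explicit leading constant (Theorem 1). The schedule does not need to know the horizon.

**[II]** We prove a non-asymptotic lower bound with the same constant (Theorem 2). On one event of high probability, it holds simultaneously for all admissible sample sizes, step sizes, lags and averages of global models. This gives the exact trade-off between accuracy and rounds (Corollary 1).

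**[III]** We show that only asymptotically linear sample sizes attain the optimum (Theorem 3).

**[IV]** We determine how many rounds they save over constant or decreasing sample sizes (Theorem 4).

**[V]** We show that with the sample sizes behind (1), the leading term takes over only after a number of steps exponential in $\kappa$ (Corollary 2).

## 2 Related Work

**Increasing Sample Sizes.** For identical local data, Spiridonoff et al. (2021) analyse Local SGD with linearly growing communication intervals. For heterogeneous data, the closest upper bound is that of Qin et al. (2022), which allows general interval lengths. Its drift term has the form $\sum_is_i^3/(\mathrm{const}+\sum_{j<i}s_j)$. Among power laws this is minimized by $s_i\propto\sqrt i$, which Theorem 3 shows to be suboptimal. Li et al. (2021) prove a central limit theorem for sublinear growth, in the regime $T/\sqrt K\to\infty$ where the bias vanishes from the limit. Wang and Joshi (2019) choose the intervals adaptively.

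**Lower Bounds for Heterogeneous Data.** Karimireddy et al. (2020) show with two quadratics that Local SGD has error $\Omega(1/T^2)$. Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2026) refine the dependence on the problem parameters, also in the plain convex case. These bounds keep the number of local steps fixed and hold up to constant factors. The order of our rate is therefore known for fixed schedules. What is new is the exact constant, its validity for all admissible schedules including those chosen in hindsight, and the uniqueness of the optimum. As in Patel et al. (2024), our hard instance gives the nodes differently oriented singular Hessians.

**Bias of Local Updates.** Charles and Konečný (2021) study the fixed point of local updates on quadratics. Mangold et al. (2025) expand the bias to first order for a constant step size. Wang (2026) finds the exact worst-case fixed-point bias of a fixed deterministic local rule, using a centered Cauchy–Schwarz inequality and the variance bound of Bhatia and Davis (2000). Our inequality (10) is a first-order version of that argument. That work excludes sampling noise and rules that change from round to round.

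**Other Algorithms.** Mini-batch SGD without local model updates (Yu and Jin, 2019) and control variates (Karimireddy et al., 2020) avoid the drift and need far fewer rounds. Our lower bound does not apply to them. It measures what can be gained by tuning the algorithm of the next section.

## 3 Hogwild! & Arbitrary Sample Sizes

### 3.1 SGD over Local Data Sets

Fix an aggregation weight $\nu>0$ and a maximal lag $d\ge0$, and let $v_0$ be the initial global model. In round $i\ge1$, every node $c$ starts from the global model $v_{k(i)}$, where $\max\{0,i-1-d\}\le k(i)\le i-1$. It takes the next $m_i$ samples from its own i.i.d. stream and computes
$$x_{i,c,0}=v_{k(i)},\qquad x_{i,c,h}=x_{i,c,h-1}-\eta_{i,h}\nabla f(x_{i,c,h-1};\xi_{i,c,h}),\quad h=1,\dots,m_i.$$
The streams of different nodes are independent. The server then sets
$$v_i=v_{i-1}+\frac\nu n\sum_{c=1}^n(x_{i,c,m_i}-x_{i,c,0}).\tag{2}$$
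The sample size of the round is $s_i=nm_i$, and its total step is $\gamma_i=\nu\sum_h\eta_{i,h}$.

For $\nu=n$ the server adds up all updates. This is the algorithm of van Dijk et al., with the equal split of samples used in their experiments and with all nodes adopting the same broadcast at the start of a round. For $\nu=1$ and $d=0$, it is Local SGD.

### 3.2 Admissible Schedules

Let $\bar a_d=d^d/(d+1)^{d+1}$, so that $\bar a_0=1$ and $\bar a_1=1/4$.

**Definition 1.** An *admissible $(K,T)$-schedule* consists of integers $m_1,\dots,m_T\ge0$ with $\sum_is_i\le K$, indices $k(i)$ as above, step sizes satisfying
$$0\le\eta_{i,h}\le1/L,\qquad \min\{\mu\gamma_i,\ \nu/\kappa\}\le\bar a_d,\tag{3}$$
and an output $\bar w=\sum_{j=0}^T\pi_jv_j$ with $\pi_j\ge0$ and $\sum_j\pi_j=1$. A *rule* selects such a schedule as a measurable function of the instance and of all samples, past and future.

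Here $L$ is the smoothness constant and $\kappa=L/\mu$. The second condition in (3) prevents the server from overshooting in the flattest direction. It is vacuous whenever $\kappa\ge\nu/\bar a_d$. Thus it is always vacuous for Local SGD. For the default experimental setting $n=5$, $d=1$ of van Dijk et al., it is vacuous once $\kappa\ge20$.

## 4 Convergence Rate for Strongly Convex Problems

We write $\operatorname{avg}_c$ for the average over nodes, and $g_c=\nabla F_c(w_*)$. Note that $\operatorname{avg}_cg_c=0$.

**Assumption 1.** Every $f(\cdot;\xi)$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.

**Assumption 2.** We have $\operatorname{avg}_c\mathbb E_{\xi\sim\mathcal D_c}\|\nabla f(w_*;\xi)-g_c\|^2\le\sigma^2$, $\operatorname{avg}_c\|g_c\|^2\le\zeta^2$ and $\|v_0-w_*\|\le D$.

**Assumption 3.** Each $F_c$ has a Hessian $H_c$ at $w_*$, and
$$\|\nabla F_c(w_*+x)-g_c-H_cx\|\le\omega(\|x\|)\,\|x\|\qquad\text{for }\|x\|\le1,$$
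where $\omega$ is non-decreasing and $\omega(r)\to0$ as $r\to0$.

The first two assumptions are those of van Dijk et al., with $N\le2(\sigma^2+\zeta^2)$. Gradients need not be bounded. The third is additional, and it holds for the regularized logistic regression in their experiments.

Fix $n,\nu,d,\omega$ and positive $L,\mu,\sigma,\zeta,D$ with $\kappa\ge2$. Let $\mathcal P$ be the class of all instances, in any finite dimension, that satisfy the three assumptions. Define
$$V=\frac{\sigma^2}{\mu^2},\qquad B=\frac{\zeta\sqrt{\kappa-1}}{2\nu\mu},\qquad\Phi=\Phi(K,T)=\frac VK+\frac{16B^2}{T^2}.$$
All proofs are in the Supplementary Material.

### 4.1 Upper Bound Convergence Rate

**Theorem 1.** *Fix a slope $S>0$ and an integer $i_0\ge\max\{2\kappa,\,4\kappa/\nu,\,2/\bar a_d\}$. Let*
$$m_i=\Big\lceil\frac{Si}n\Big\rceil,\qquad\eta_{i,h}=\frac2{\nu\mu m_i(i+i_0)},\qquad K=\sum_{i\le T}s_i.$$
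*These step sizes satisfy (3). As $T\to\infty$, uniformly over $\mathcal P$ and over deterministic sequences $k(i)$,*
$$\mathbb E\|v_T-w_*\|^2\le(1+o(1))\,\Phi(K,T).$$

For $\nu=n$, the step size after $t$ gradient computations is asymptotically $1/(\mu t)$.

### 4.2 Lower Bound Convergence Rate

Let
$$\theta=(d+1)\left[\Big(\frac{2\Phi}{D^2}\Big)^{1/2}+\Big(\frac{2nT\Phi}V\Big)^{1/2}+\Big(\frac{2\Phi}{B^2}\Big)^{1/4}\right].$$
Notice that $\theta\to0$ whenever $T\to\infty$ and $T/K\to0$.

**Theorem 2.** *For all $K,T\ge1$ there are a quadratic instance in $\mathcal P$ and an event of probability at least $1-1/K$ on which every admissible $(K,T)$-schedule satisfies*
$$\|\bar w-w_*\|^2\ge(1-8\sqrt\theta)\,\Phi(K,T).$$

The event does not depend on the schedule. Hence the bound covers adaptive sample sizes, adaptive step sizes, early stopping and the best average of global models in hindsight.

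**Corollary 1.** *Let $\rho>0$ and $T=\lfloor\rho\sqrt K\rfloor$. Then*
$$\lim_{K\to\infty}K\cdot\inf_{\rm rules}\ \sup_{\mathcal P}\ \mathbb E\|\bar w-w_*\|^2=\frac{\sigma^2}{\mu^2}+\frac{4(\kappa-1)\zeta^2}{\nu^2\mu^2\rho^2}.$$

So the error is asymptotically within a factor $1+\varepsilon$ of the statistical limit $V/K$ if and only if $\rho$ is at least
$$\rho_*(\varepsilon)=\frac{2\zeta}{\nu\sigma}\sqrt{\frac{\kappa-1}\varepsilon}.$$
The corresponding slope is
$$S=\frac2{\rho_*(\varepsilon)^2}=\frac{\varepsilon\,\nu^2\sigma^2}{2(\kappa-1)\zeta^2}.$$
This is the balance we were looking for, and it does not depend on the lag $d$. The limit $V/K$ is smaller than the bound $N/(2\mu^2K)$ of Nguyen et al. (2019), because an equal split removes the randomness in the choice of node.

### 4.3 Uniqueness of Linear Sample Sizes

**Theorem 3.** *Let $T=\lfloor\rho\sqrt K\rfloor$. If a sequence of rules satisfies $\sup_{\mathcal P}\mathbb E\|\bar w-w_*\|^2\le(1+o(1))\Phi$ as $K\to\infty$, then on the instances of Theorem 2*
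$$\frac1K\sum_{i=1}^T\Big|s_i-\frac{2K}{T^2}\,i\Big|\longrightarrow0\quad\text{in probability.}$$

In particular, no power law $s_i\propto i^p$ with $p\ne1$ is optimal, however the step sizes are tuned.

To measure the gain from increasing sample sizes, consider rules with $s_1\ge s_2\ge\dots\ge s_T$ and $T=\lfloor\rho\sqrt K\rfloor$. Let $\rho_\downarrow(\varepsilon)$ be the infimum of all $\rho$ for which such rules achieve
$$\limsup_{K\to\infty}K\sup_{\mathcal P}\mathbb E\|\bar w-w_*\|^2\le(1+\varepsilon)V.$$

**Theorem 4.** *For $0<\varepsilon<e^{-2}$,*
$$\frac14\Big(\ln\frac1\varepsilon-2\Big)\le\frac{\rho_\downarrow(\varepsilon)}{\rho_*(\varepsilon)}\le\Big(\frac14+o(1)\Big)\ln\frac1\varepsilon,$$
*where $o(1)$ refers to $\varepsilon\to0$. Constant sample sizes achieve the upper bound.*

### 4.4 The Sample Size Sequence $\Theta(i/\ln i)$

The sample sizes behind (1) do not depend on $\kappa$. Van Dijk et al. estimate that the leading term of (1) dominates after a time exponential in $\kappa$. This time is indeed necessary.

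**Corollary 2.** *Fix $n$ and a sequence $s_i=\Theta(i/\ln i)$ of positive multiples of $n$. There are $C_1,C_2>0$, depending only on these, such that the following holds. Let $\nu=n$, $d=0$, $\kappa\ge n$, $\sigma=\zeta=\mu D$, $T\ge C_1\kappa$ and $K=\sum_{i\le T}s_i$. Then on some instance in $\mathcal P$, all step sizes in $[0,1/L]$ give*
$$\mathbb E\|v_T-w_*\|^2\ge\frac{C_2\,\kappa}{\ln K}\cdot\frac N{\mu^2K}.$$

## 5 Conclusion

For recursion (2), linearly increasing sample sizes are asymptotically minimax optimal including the constant, and no other growth law is. We have not treated nodes that follow different schedules or read different models, nor rounds that violate (3). Without Assumption 3 the lower bound still applies, but we do not determine the exact constant.

---

# Supplementary Material

Throughout, we translate coordinates so that $w_*=0$.

## A Proof of Theorem 1

We prove a more general statement, which is also needed for Theorem 4. Fix $S$ and $i_0$ as in Theorem 1, and fix $\delta\in(0,1]$. For an integer $i_*\in[\delta T,T]$ define
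$$\ell_i=\min\{i,i_*\}+i_0-1,\qquad\Lambda_i=\binom{i_0}2+\sum_{l=1}^i\ell_l,\qquad\alpha_i=\frac{\ell_i}{\Lambda_i}=\frac2{\max\{i,2i-i_*\}+i_0}.$$

**Lemma 1.** *Consider a deterministic schedule with $s_i\ge Si$ and $\eta_{i,h}=\eta_i=\alpha_i/(\nu\mu m_i)$. Then (3) holds and, uniformly over $\mathcal P$ and over such schedules,*
$$\mathbb E\|v_T\|^2\le\frac V{\Lambda_T^2}\sum_{i=1}^T\frac{\ell_i^2}{s_i}+\Big(\frac B{\Lambda_T}\sum_{i=1}^T\ell_i\alpha_i\Big)^2+o(T^{-2}).$$

Theorem 1 is the case $i_*=T$. Indeed, then $\Lambda_T\sim T^2/2$, $\sum_i\ell_i\alpha_i\sim2T$, $\sum_i\ell_i^2/s_i\sim T^2/(2S)$ and $K\sim ST^2/2$.

**Proof.** All $O(\cdot)$ and $o(\cdot)$ terms depend only on the fixed parameters and on $S,i_0,\delta$. Terms in $i$ refer to $i\to\infty$, uniformly in $T\ge i$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

We have $\mu\gamma_i=\alpha_i\le2/i_0$. The choice of $i_0$ therefore gives (3), $\gamma_i\le1/L$, $\alpha_i\le1/2$ and $L\eta_im_i\le1/2$. By Assumption 1, the map $x\mapsto x-\gamma_i\nabla F(x)$ is then $(1-\alpha_i)$-Lipschitz. We also have
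$$1-\alpha_i=\Lambda_{i-1}/\Lambda_i,\qquad\Lambda_i=O(i^2),\qquad\Lambda_T\ge\delta T^2/2.\tag{4}$$

*Step 1: local models.* Let
$$\Delta_{c,h}=x_{i,c,h}-v_{k(i)}+h\eta_ig_c=-\eta_i\sum_{l\le h}\big[\nabla f(x_{i,c,l-1};\xi_{i,c,l})-g_c\big],$$
and let $X=\max_{c,h}\|x_{i,c,h}\|_{L^2}$, which is finite. Adding and subtracting $\nabla f(0;\xi_{i,c,l})$ gives
$$\|\Delta_{c,h}\|_{L^2}\le L\eta_im_iX+\eta_i\sigma\sqrt{nm_i}.$$
Here $\eta_im_i=O(1/i)$ and $\eta_i\sqrt{m_i}=O(i^{-3/2})$. Since $L\eta_im_i\le1/2$, we first obtain $X\le2\|v_{k(i)}\|_{L^2}+O(1/i)$, and then
$$\|\Delta_{c,h}\|_{L^2}=O\big(\|v_{k(i)}\|_{L^2}/i+i^{-3/2}\big).\tag{5}$$

Because $\operatorname{avg}_cg_c=0$, we have $v_i-v_{i-1}=\nu\operatorname{avg}_c\Delta_{c,m_i}$, so (5) also bounds the increments of the global model. At most $d$ increments separate $v_{k(i)}$ from $v_{i-1}$. With $M_i=\max\{\|v_l\|_{L^2}:\max(0,i-1-2d)\le l<i\}$, this gives
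$$\|x_{i,c,h}-v_{i-1}+h\eta_ig_c\|_{L^2}=O(M_i/i+i^{-3/2}).\tag{6}$$

Now write
$$v_i=v_{i-1}-\gamma_i\big(\nabla F(v_{i-1})+\Xi_i+\mathcal M_i+\mathcal B_i\big).\tag{7}$$
With $x=x_{i,c,h-1}$, $\xi=\xi_{i,c,h}$ and averages over all $s_i$ pairs $(c,h)$, the three terms are
$$\begin{aligned}
\Xi_i&=\operatorname{avg}\,[\nabla f(0;\xi)-g_c],\\
\mathcal M_i&=\operatorname{avg}\,[\nabla f(x;\xi)-\nabla f(0;\xi)-\nabla F_c(x)+g_c],\\
\mathcal B_i&=\operatorname{avg}\,[\nabla F_c(x)-\nabla F_c(v_{i-1})].
\end{aligned}$$
The vector $\Xi_i$ is centered and independent of $v_{i-1}$, and $\mathbb E\|\Xi_i\|^2\le\sigma^2/s_i$. The terms of $\mathcal M_i$ are martingale differences, so
$$\|\mathcal M_i\|_{L^2}\le LX/\sqrt{s_i}=O\big((M_i+1/i)/\sqrt i\big).$$
By (6), $\|\mathcal B_i\|_{L^2}=O((M_i+1)/i)$.

*Step 2: $\|v_i\|_{L^2}=O(1/i)$.* Suppose that $\|v_l\|_{L^2}\le A/(l+1)$ for all $l<i$, where $A\ge1$. Then (7) gives
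$$\begin{aligned}
\|v_i\|_{L^2}&\le\sqrt{(1-\alpha_i)^2A^2/i^2+O(i^{-3})}+O(i^{-2}+Ai^{-5/2})\\
&\le(1-\alpha_i)\frac Ai+C\,(i^{-2}+Ai^{-5/2}),
\end{aligned}$$
with $C$ independent of $A$.

Since $\max\{i,2i-i_*\}\le(2-\delta)i$, there is a constant $i_1$ such that $i\alpha_i\ge1+\delta/2$ and $Ci^{-1/2}\le\delta/4$ for $i\ge i_1$. For these $i$ and $A\ge4C/\delta$, the bound is at most $A/i-A/i^2\le A/(i+1)$. The models $v_l$ with $l<i_1$ are uniformly bounded in $L^2$ by (5), so a large enough $A$ starts the induction.

*Step 3: the drift.* Let $R_c(x)=\nabla F_c(x)-g_c-H_cx$. If $\|Z\|_{L^2}=O(1/i)$, then splitting at $\|Z\|=i^{-1/2}$ gives
$$\mathbb E\|R_c(Z)\|\le\omega(i^{-1/2})\,\mathbb E\|Z\|+2Li^{1/2}\,\mathbb E\|Z\|^2=o(1/i).\tag{8}$$
By (6) and Step 2, we may replace $x$ in $\mathcal B_i$ by $v_{i-1}+u$, where $u=-(h-1)\eta_ig_c$, at a cost of $O(i^{-3/2})$ in $L^2$. Next,
$$\nabla F_c(v_{i-1}+u)-\nabla F_c(v_{i-1})-H_cu=R_c(v_{i-1}+u)-R_c(v_{i-1}).$$
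The norm of the left side is always at most $2L\|u\|=O(1/i)$. The expected norm of the right side is $o(1/i)$ by (8). Hence the second moment is $o(i^{-2})$.

The average of $(h-1)\eta_i$ over $h$ is $(1-1/m_i)\gamma_i/(2\nu)$. With $b=\operatorname{avg}_cH_cg_c$, recursion (7) becomes
$$v_i=v_{i-1}-\gamma_i\nabla F(v_{i-1})-\gamma_i\Xi_i+\frac{\gamma_i^2}{2\nu}b+\mathcal R_i,\qquad\|\mathcal R_i\|_{L^2}=o(i^{-2}).\tag{9}$$

*Step 4: the variance.* Let $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2=\frac12\mathbb E\|Z-Z'\|^2$, where $Z'$ is an independent copy of $Z$. The Lipschitz property, (9) and Step 2 give
$$\operatorname{Var}v_i\le(1-\alpha_i)^2\operatorname{Var}v_{i-1}+V\alpha_i^2/s_i+o(i^{-3}).$$
Multiplying by $\Lambda_i^2$, summing and using (4), we get
$$\operatorname{Var}v_T\le\frac V{\Lambda_T^2}\sum_i\frac{\ell_i^2}{s_i}+o(T^{-2}).$$

*Step 5: the mean.* Let $H=\operatorname{avg}_cH_c$. Then $0\preceq H_c\preceq LI$ and $H\succeq\mu I$. For a unit vector $z$ and $u=H^{-1}z$,
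$$\begin{aligned}
\langle u,b\rangle=\operatorname{avg}_c\langle(H_c-H)u,g_c\rangle&\le\zeta\big(\operatorname{avg}_c\|H_cu\|^2-\|Hu\|^2\big)^{1/2}\\
&\le\zeta\,(L\langle u,Hu\rangle-1)^{1/2}.
\end{aligned}$$
Therefore
$$\|H^{-1}b\|\le\zeta\sqrt{\kappa-1}.\tag{10}$$

By (8) and (9),
$$\mathbb Ev_i=(I-\gamma_iH)\,\mathbb Ev_{i-1}+\frac{\gamma_i^2}{2\nu}b+o(i^{-2}).$$
Define polynomials by $Y_0=\alpha_1$ and
$$Y_i(\lambda)-\alpha_i=(1-\gamma_i\lambda)(Y_{i-1}(\lambda)-\alpha_i).$$
The vectors $Y_i(H)H^{-1}b/(2\nu\mu)$ satisfy the recursion for $\mathbb Ev_i$ without its remainder. Since $\|I-\gamma_iH\|\le1-\alpha_i$, (4) shows that at $i=T$ they differ from $\mathbb Ev_T$ by $o(1/T)$.

The sequence $\alpha_i$ is non-increasing. By induction, $Y_i(\lambda)-\alpha_i$ is therefore non-negative and non-increasing in $\lambda\in[\mu,L]$. It follows that
$$\|Y_T(H)\|\le Y_T(\mu)=\frac1{\Lambda_T}\Big(\Lambda_0\alpha_1+\sum_i\ell_i\alpha_i\Big).$$
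With (10) this gives $\|\mathbb Ev_T\|\le B\Lambda_T^{-1}\sum_i\ell_i\alpha_i+o(1/T)$. The main term is $O(1/T)$ because $\ell_i\alpha_i\le2$. Squaring and adding the variance proves the lemma. ∎

## B Proof of Theorem 2

### B.1 The instance

In $\mathbb R^3$ let $\mathbf e=(0,0,1)$ and $y_c=(\cos\frac{2\pi c}n,\sin\frac{2\pi c}n,0)$, so that $\operatorname{avg}_cy_c=0$. Define unit vectors and orthogonal projections by
$$q_c=\frac{y_c-\sqrt{\kappa-1}\,\mathbf e}{\sqrt\kappa},\qquad P_c=I-q_cq_c^\top.$$
Then
$$P_c\mathbf e=\frac{\mathbf e+\sqrt{\kappa-1}\,y_c}\kappa,\qquad\operatorname{avg}_cP_c\mathbf e=\frac{\mathbf e}\kappa.\tag{11}$$
For $x\perp\mathbf e$ we have $\langle x,P_cx\rangle\ge(1-1/\kappa)\|x\|^2\ge\|x\|^2/\kappa$. As $\mathbf e$ is an eigenvector of $\operatorname{avg}_cP_c$, this shows $L\operatorname{avg}_cP_c\succeq\mu I$.

Let $J=K^3$. A model $w=(w^{(0)},\dots,w^{(J)})$ consists of $J+1$ blocks in $\mathbb R^3$. A sample of node $c$ is $\xi=(c,j,\pm)$, with a uniform label $j\in\{1,\dots,J\}$ and an independent uniform sign. Set
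$$f(w;\xi)=\frac L2\sum_{l=0}^J\|P_cw^{(l)}\|^2+\zeta\langle y_c,w^{(0)}\rangle\pm\sigma\langle\mathbf e,w^{(j)}\rangle,\qquad v_0=(D\mathbf e,0,\dots,0).$$
This instance lies in $\mathcal P$ and has $w_*=0$.

Let $\Omega$ be the event that the first $\lfloor K/n\rfloor$ samples of all $n$ streams have pairwise distinct labels. Its complement has probability at most $K^2/(2J)\le1/K$. From now on we fix an outcome in $\Omega$ and an admissible schedule. The rest of the proof is deterministic.

### B.2 A single round

Fix a round $i$ and a block. Write $m=m_i$, $\eta_h=\eta_{i,h}$ and $r_h=\prod_{l=h+1}^m(1-L\eta_l)$, so that $0\le r_0\le\dots\le r_m=1$.

In this block, node $c$ computes $x_h=(I-L\eta_hP_c)x_{h-1}-\eta_h\psi_{c,h}$. Here $\psi_{c,h}$ equals $\zeta y_c$ in block $0$, equals $\pm\sigma\mathbf e$ in the block named by the sample, and vanishes in all other blocks. Since $P_c$ is a projection,
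$$x_m-x_0=-(1-r_0)P_cx_0-\sum_{h=1}^m\eta_h\big(I-(1-r_h)P_c\big)\psi_{c,h}.$$
Define
$$a_{i,h}=\frac\nu\kappa(r_h-r_{h-1})=\nu\mu\eta_hr_h,\qquad a_i=\sum_ha_{i,h}=\frac\nu\kappa(1-r_0),\qquad\chi_i=\frac{\sum_ha_{i,h}^2}{a_i^2}.$$
If $a_i>0$, then $1/m_i\le\chi_i\le1$. If $a_i=0$, we set $\chi_i=1$. By (3),
$$0\le a_i\le\min\{\mu\gamma_i,\nu/\kappa\}\le\bar a_d.$$

Let $z_i$ be the $\mathbf e$-coordinate of $v_i$ in this block. By (2) and (11),
$$z_i=z_{i-1}-a_iz_{k(i)}+\beta_i,\tag{12}$$
where $\beta_i$ collects the terms containing $\psi_{c,h}$. In block $0$,
$$\beta_i=\zeta\sqrt{\kappa-1}\sum_h\eta_h\,\frac\nu\kappa(1-r_h)\ \ge\ \frac{\zeta\sqrt{\kappa-1}}{\nu\mu}\sum_{h<l}a_{i,h}a_{i,l}=B(1-\chi_i)a_i^2.\tag{13}$$
On $\Omega$, the block named by sample $\xi_{i,c,h}$ receives no input other than the one from that sample, and
$$|\beta_i|=\frac{\nu\sigma\eta_h}n\Big(1-\frac{1-r_h}\kappa\Big)\ge\frac{\nu\sigma\eta_hr_h}n=\frac{\sigma a_{i,h}}{n\mu}.\tag{14}$$

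### B.3 The share of each round

For $0\le i\le T$, consider the sequence with $z_j=0$ for $j<i$, $z_i=1$, and $z_j=z_{j-1}-a_jz_{k(j)}$ for $j>i$. Let $G_i=\sum_j\pi_jz_j$ for this sequence. By linearity, every solution of (12) satisfies
$$\sum_j\pi_jz_j=G_0z_0+\sum_{i\ge1}G_i\beta_i.\tag{15}$$
Define the shares $p_0=G_0$ and $p_i=a_iG_i$ for $i\ge1$, and let $W_i=p_0+\dots+p_i$.

**Lemma 2.** *We have $W_T=1$ and $0\le G_i\le W_{\min\{i+d,T\}}\le1$.*

**Proof.** Positivity follows from the classical non-oscillation argument for delay equations (see Győri and Ladas, 1991). For $d=0$ it is immediate from $a_j\le1$. For $d\ge1$, we claim that the sequence defining $G_i$ satisfies $z_j\ge\frac d{d+1}z_{j-1}$ for all $j>i$. If this holds for the indices below $j$, then $0\le z_{k(j)}\le(1+1/d)^dz_{j-1}$. Since $a_j(1+1/d)^d\le1/(d+1)$, it holds for $j$ as well. Hence all $G_i$ and $p_i$ are non-negative.

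Next apply (15) to the sequence $z_j=\mathbf 1\{j\ge i\}$. It solves (12) with $\beta_j=\mathbf 1\{j=i\}+a_j\mathbf 1\{k(j)\ge i\}$ for $j\ge1$. Therefore
$$\sum_{j\ge i}\pi_j=G_i+\sum_{j\ge1:\ k(j)\ge i}p_j.$$
For $i=0$ this reads $W_T=1$. For general $i$, every $j>i+d$ has $k(j)\ge i$, so $G_i\le1-\sum_{j>i+d}p_j$. ∎

We now sum the squared $\mathbf e$-coordinates of $\bar w$ over all blocks. By (13), (14), (15) and $G_i\ge0$,
$$\|\bar w\|^2\ge\Big(Dp_0+B\sum_{i\ge1}(1-\chi_i)a_ip_i\Big)^2+\frac Vn\sum_{i\ge1}\chi_ip_i^2.\tag{16}$$

### B.4 The bias as an energy

Let $\varphi:[0,1]\to\mathbb R$ be the non-decreasing piecewise linear function that interpolates the values
$$\varphi(i/T)=\varphi_i=\frac12\sum_{j=1}^i\frac{(1-\chi_j)p_j}{\sqrt{W_{j-1}+\theta}},\qquad i=0,\dots,T.$$
Rounds with $s_i=0$ have $p_i=0$, and we omit them from sums with $s_i$ in the denominator.

**Lemma 3.** *If $\|\bar w\|^2\le2\Phi$, then*
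$$p_0\le\theta,\qquad\sum_{i\ge1}\chi_ip_i\le\theta,\qquad\sqrt{W_i}-2\sqrt\theta\le\varphi_i\le\sqrt{W_i},\tag{17}$$
*and*
$$\|\bar w\|^2\ge V\sum_{i\ge1}\frac{p_i^2}{s_i}+\frac{16B^2}{T^2}\Big(\int_0^1\varphi'(x)^2dx\Big)^2.\tag{18}$$

**Proof.** From (16), the Cauchy–Schwarz inequality and $p_i\le a_i$ we get
$$p_0\le\frac{\sqrt{2\Phi}}D,\qquad\sum_i\chi_ip_i\le\Big(T\sum_i\chi_ip_i^2\Big)^{1/2}\le\Big(\frac{2nT\Phi}V\Big)^{1/2},$$
$$\big((1-\chi_i)p_i\big)^2\le(1-\chi_i)a_ip_i\le\frac{\sqrt{2\Phi}}B.$$
This proves the first two claims in (17). It also shows $p_i\le\theta/(d+1)$ for every $i$. By Lemma 2, both $G_i$ and $W_i$ are then at most $W_{i-1}+\theta$.

Consequently $\varphi_i-\varphi_{i-1}\le\sqrt{W_i}-\sqrt{W_{i-1}}$, which gives $\varphi_i\le\sqrt{W_i}$. In the other direction,
$$\varphi_i\ge\int_{W_0}^{W_i}\frac{du}{2\sqrt{u+\theta}}-\frac{\sum_j\chi_jp_j}{2\sqrt\theta}\ge\sqrt{W_i}-\sqrt{2\theta}-\frac{\sqrt\theta}2\ge\sqrt{W_i}-2\sqrt\theta.$$

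Finally, $p_i^2=a_ip_iG_i\le a_ip_i(W_{i-1}+\theta)$, so
$$\int_0^1\varphi'^2=T\sum_i(\varphi_i-\varphi_{i-1})^2\le\frac T4\sum_i(1-\chi_i)a_ip_i.$$
Substituting this and $\chi_i/n\ge1/s_i$ into (16) gives (18). ∎

To finish the proof of Theorem 2, we may assume $\|\bar w\|^2\le2\Phi$ and $\sqrt\theta\le1/8$, since otherwise the claim is trivial. Let $K'=\sum_is_i\le K$. By Cauchy–Schwarz and (17),
$$\sum_{i\ge1}\frac{p_i^2}{s_i}\ge\frac{(1-\theta)^2}{K'},\qquad\int_0^1\varphi'^2\ge\varphi(1)^2\ge(1-2\sqrt\theta)^2.\tag{19}$$
Now (18) gives $\|\bar w\|^2\ge(1-2\sqrt\theta)^4\Phi\ge(1-8\sqrt\theta)\Phi$. ∎

*Remark.* The large dimension is needed only to handle schedules that depend on the samples. For a deterministic schedule, the independent signs make (16) hold for $\mathbb E\|\bar w\|^2$ already with $J=1$. A single six-dimensional instance then works for all $K$ and $T$.

## C Proofs of the Consequences

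In C.1–C.3 we have $T=\lfloor\rho\sqrt K\rfloor$ and $K\to\infty$, so $\theta\to0$.

### C.1 Proof of Corollary 1

Theorem 2 gives the lower bound. For the upper bound, take any $S<2/\rho^2$. For large $K$, the schedule of Theorem 1 uses at most $K$ samples in $T$ rounds. Its error times $K$ is at most
$$\frac{2V}{S\rho^2}+\frac{16B^2}{\rho^2}+o(1).$$
Now let $S\uparrow2/\rho^2$. ∎

### C.2 Proof of Theorem 3

We first relate shares to sample sizes. In the setting of Lemma 3, let $u_i=s_i/K'$ and $U_i=u_1+\dots+u_i$. Expanding the square gives
$$Q:=\sum_{i\ge1}\frac{(p_i-u_i)^2}{u_i}\le K\sum_{i\ge1}\frac{p_i^2}{s_i}-1+2\theta.\tag{20}$$
By Cauchy–Schwarz,
$$\sum_{j=1}^i|p_j-u_j|\le\sqrt{U_iQ}.\tag{21}$$

The non-negative random variable $\|\bar w\|^2/\Phi$ has mean at most $1+o(1)$, and it is at least $1-o(1)$ on $\Omega$. Hence it tends to $1$ in probability. We may therefore work on a subset of $\Omega$ of probability $1-o(1)$ on which it is uniformly at most $1+o(1)$.

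The two terms of $\Phi$ have the same order, so (18) and (19) force
$$K\sum_i\frac{p_i^2}{s_i}\to1,\qquad\frac{K'}K\to1,\qquad\int_0^1\varphi'^2\to1.$$
By (20) and (21), the first two limits give $\sum_i|p_i-s_i/K|\to0$.

The third limit and $\varphi(1)\to1$ give
$$\int_0^1(\varphi'-1)^2=\int_0^1\varphi'^2-2\varphi(1)+1\to0.$$
Thus $\sum_i|\varphi_i-\varphi_{i-1}-1/T|\to0$. By (17), also $\max_i|\sqrt{W_{i-1}+\theta}-i/T|\to0$. Since
$$p_i=\chi_ip_i+2(\varphi_i-\varphi_{i-1})\sqrt{W_{i-1}+\theta}$$
and $\sum_i\chi_ip_i\le\theta$, we obtain $\sum_i|p_i-2i/T^2|\to0$. The triangle inequality finishes the proof. ∎

### C.3 Proof of Theorem 4

*Lower bound.* Suppose that rules with non-increasing sample sizes achieve the factor $1+\varepsilon$. Then some outcome in $\Omega$ has $\|\bar w\|^2\le(1+\varepsilon+o(1))V/K$, which is at most $2\Phi$ for large $K$. For this outcome, (18), (19) and (20) give
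$$Q\le\varepsilon+o(1),\qquad\frac{16B^2}{\rho^2}\Big(\int_0^1\varphi'^2\Big)^2\le\varepsilon V+o(1).$$
Since $\rho_*(\varepsilon)=4B/\sqrt{\varepsilon V}$, the second inequality says $\int_0^1\varphi'^2\le\rho/\rho_*(\varepsilon)+o(1)$.

Non-increasing sample sizes satisfy $U_i\ge i/T$. By (21), $W_i\ge U_i-\sqrt{\varepsilon U_i}-o(1)$. The function $U-\sqrt{\varepsilon U}$ increases for $U\ge\varepsilon/4$. Hence (17) and the monotonicity of $\varphi$ give
$$\varphi(x)^2\ge x-\sqrt{\varepsilon x}-o(1)\qquad\text{uniformly for }x\in[\varepsilon,1].$$
Hardy's inequality (Hardy et al., 1952) states that $\int_0^1\varphi^2/x^2\,dx\le4\int_0^1\varphi'^2\,dx$ for absolutely continuous $\varphi$ with $\varphi(0)=0$. Therefore
$$\frac\rho{\rho_*(\varepsilon)}\ge\frac14\int_\varepsilon^1\frac{x-\sqrt{\varepsilon x}}{x^2}\,dx\ge\frac14\Big(\ln\frac1\varepsilon-2\Big).$$

*Upper bound.* Apply Lemma 1 with $s_i=n\lfloor K/(nT)\rfloor$ and $i_*=\lceil\delta T\rceil$. For large $K$ we have $s_i\ge Si$ with $S=1/(2\rho^2)$. Moreover,
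$$\Lambda_T\sim\delta\Big(1-\frac\delta2\Big)T^2,\qquad\sum_i\ell_i^2\sim\delta^2\Big(1-\frac{2\delta}3\Big)T^3,\qquad\sum_i\ell_i\alpha_i\sim\delta T\Big(2+\ln\frac{2-\delta}\delta\Big).$$
Hence
$$\limsup_{K\to\infty}K\sup_{\mathcal P}\mathbb E\|v_T\|^2\le\frac{V(1-2\delta/3)+B^2\rho^{-2}\big(2+\ln(2/\delta)\big)^2}{(1-\delta/2)^2}.$$
Take $\delta=\varepsilon/\ln(1/\varepsilon)$. As $\varepsilon\to0$, the right side equals
$$V(1+o(\varepsilon))+(1+o(1))\,B^2\rho^{-2}\ln^2(1/\varepsilon).$$
This is at most $(1+\varepsilon)V$ for some $\rho=(\frac14+o(1))\,\rho_*(\varepsilon)\ln(1/\varepsilon)$. ∎

### C.4 Proof of Corollary 2

Since $\nu/\kappa\le1=\bar a_0$, all step sizes in $[0,1/L]$ are admissible. We have $K=\Theta(T^2/\ln T)$, so $T/K\to0$ and $T^2=O(K\ln K)$. The choice of parameters gives
$$D^2=V,\qquad B^2\ge\frac V{4n^2},\qquad\frac{T\Phi}V\le\frac TK+\frac\kappa T.$$
For $C_1$ large enough and $T\ge C_1\kappa$, it follows that $\theta\le1/256$. Theorem 2 then yields
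$$\mathbb E\|v_T\|^2\ge\frac\Phi4\ge\frac{(\kappa-1)V}{n^2T^2}.$$
The instance has $N=4\sigma^2=4\mu^2V$. Together with $T^2=O(K\ln K)$ and $\kappa-1\ge\kappa/2$, this proves the claim. ∎
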